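# Learning the Discount With a Single Normalized Random Measure

Claude

*Autonomous unpublished manuscript*

The normalized inverse-Gaussian (N–IG) prior predicts by subtracting 1/2 from each observed frequency, whatever the data. For a population with power-law index $\sigma$ the correct discount is $\sigma$, and the usual remedy is to estimate a parameter of the prior. We show that one fixed Lévy measure is enough. We construct a homogeneous normalized random measure with independent increments, with no hyperprior, whose predictive weights are almost surely asymptotically equivalent to those of the $\sigma$-stable prior. This holds for every $\sigma\in(0,1)$ and every fixed population whose counting function is smoothly regularly varying with index $\sigma$, up to a polynomially smaller remainder. Such priors exist arbitrarily close to the N–IG process. When the slowly varying factor is constant, we show that the attainable limiting discounts in $(0,1)$, as functions of $\sigma$, are exactly the pointwise limits of continuous functions. The results are asymptotic and are not uniform over populations.

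KEY WORDS: Bayesian nonparametrics; Good–Turing estimator; Normalized inverse-Gaussian process; Predictive distribution; Regular variation; Semistable Lévy measure.

## 1. INTRODUCTION

Normalizing an increasing Lévy process has been a standard source of discrete priors since Ferguson (1973) and Kingman (1975). Regazzini, Lijoi, and Prünster (2003) developed the resulting class of normalized random measures with independent increments (NRMIs). Suppose that a sample of size $n$ contains $K_n$ distinct values with frequencies $n_1,\dots,n_{K_n}$. A homogeneous NRMI gives some probability $w_0$ to a new value and some probability $w_i$ to the $i$th observed one. For the Dirichlet process, $w_i$ is proportional to $n_i$. For the normalized $\sigma$-stable process,

$$w_0=\frac{\sigma K_n}{n},\qquad w_i=\frac{n_i-\sigma}{n}. \tag{1}$$

Lijoi, Mena, and Prünster (2005) introduced the N–IG process and argued that it makes better use of the sample than the Dirichlet process. Its $w_0$ responds to $K_n$, and its $w_i$ is proportional to $n_i-1/2$, which reinforces repeated values. The strength of the reinforcement does not respond to the data, however: a value seen twice always receives three times the weight of a value seen once. The generalized gamma priors of Lijoi, Mena, and Prünster (2007) replace 1/2 by a parameter. Favaro, Nipoti, and Teh (2016) and Arbel, Favaro, Nipoti, and Teh (2017) related such rules to Good–Turing estimators for samples generated by the prior.

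For a population of unknown power-law index, the correct discount is that index. Ohannessian and Dahleh (2012) obtained consistent rules by estimating it. Franssen and van der Vaart (2022) showed that it is recovered by empirical Bayes, or by a hyperprior, in the Pitman–Yor family. These procedures do not use a single NRMI. The large-sample theory of Zhang and Hu (2022) does, but under a monotonicity condition whose limiting discounts are constants of the Lévy intensity. There is also a reason to expect the discount to be built in. By the law of large numbers for Poisson processes, the realizations of a homogeneous NRMI can have only one power-law index.

This article shows that the expectation is false. One homogeneous NRMI asymptotically reproduces (1), with the true $\sigma$, for every population that satisfies the power-law condition (4) below. We know of no earlier NRMI with this property, even for two values of $\sigma$. The integral representation that we use is due to Pitman (2003) and James, Lijoi, and Prünster (2009), and semistable Lévy measures are classical (Sato 1999, chap. 3). The new device is to let the large frequencies in the sample choose among semistable pieces of one Lévy measure.

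Section 2 sets up the problem and records a property of semistable measures. Section 3 gives the construction and the main result. Section 4 determines which limiting discounts are attainable, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. PREDICTION WITH NORMALIZED RANDOM MEASURES

### 2.1 The Predictive Weights

Let $\nu$ be an infinite measure on $(0,\infty)$ with $\int\min(1,x)\,\nu(dx)<\infty$, and let $P_0$ be a diffuse probability measure on a Polish space $\mathbb X$. The associated homogeneous NRMI is $\xi/\xi(\mathbb X)$, where $\xi$ is the completely random measure with jump intensity $\nu\times P_0$.

We work with the image $\mu$ of $\nu$ under $z=-\log x$. For $r\ge1$, put $\pi_r(v)=\exp(rv-e^v)/r!$ and

$$g_r(y)=\int\pi_r(y-z)\,\mu(dz),\qquad \psi(y)=\sum_{r\ge1}g_r(y)=\int\{1-\exp(-e^{y-z})\}\,\mu(dz). \tag{2}$$

Note that $\psi'=g_1$. For $\mathbf r=(r_1,\dots,r_k)$, set

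$$Z(\mathbf r)=\int_{\mathbb R}e^{-\psi(y)}\prod_{i=1}^k g_{r_i}(y)\,dy.$$

Let $\mathbf n$ be the vector of observed frequencies. Obtain $\mathbf n^0$ by appending a 1, and $\mathbf n^i$ by adding 1 to $n_i$. The predictive formulas of James et al. (2009), with their latent variable written as $e^y$, read

$$nw_0=\frac{Z(\mathbf n^0)}{Z(\mathbf n)},\qquad nw_i=(n_i+1)\frac{Z(\mathbf n^i)}{Z(\mathbf n)}. \tag{3}$$

### 2.2 Power-Law Populations

Let the data be iid from a discrete distribution $P$ with masses $(p_i)$, and let $N(x)=\#\{i:p_i\ge x\}$. For $\sigma\in(0,1)$, write $P\in\mathscr C_\sigma$ if

$$N(x)=x^{-\sigma}L(1/x)+O(x^{-\beta})\quad\text{as }x\to0, \tag{4}$$

where $\beta<\sigma$ and $L$ is positive and continuously differentiable, with $uL'(u)/L(u)\to0$ as $u\to\infty$. The remainder condition is that of Franssen and van der Vaart (2022). Write $P\in\mathscr C^0_\sigma$ if $L$ can be taken constant. Examples are the Zipf law $p_i\propto i^{-1/\sigma}$ and almost every realization of a Pitman–Yor process with discount $\sigma$.

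Let $K_{n,r}$ be the number of values seen exactly $r$ times. For $P\in\mathscr C_\sigma$, almost surely,

$$K_n\sim\Gamma(1-\sigma)N(1/n),\qquad \frac{K_{n,r}}{K_n}\to\frac{\sigma\,\Gamma(r-\sigma)}{r!\,\Gamma(1-\sigma)} \tag{5}$$

(Karlin 1967; Gnedin, Hansen, and Pitman 2007).

We say that a prior has *limiting discount* $d\in(0,1)$ at $P$ if, almost surely under sampling from $P$,

$$\frac{nw_0}{dK_n}\to1\qquad\text{and}\qquad\max_{1\le i\le K_n}\left|\frac{nw_i}{n_i-d}-1\right|\to0 .$$

For each fixed $r\ge0$, the $P$-mass of the values seen exactly $r$ times is almost surely equivalent to the Good–Turing estimator $(r+1)K_{n,r+1}/n$ (Ohannessian and Dahleh 2012). By (5), a prior with limiting discount $d$ estimates these masses with vanishing relative error if and only if $d=\sigma$. The N–IG process can do so only when $\sigma=1/2$.

### 2.3 Semistable Lévy Measures

Let $d\in(0,1)$, and let $m\ge0$ be bounded, measurable, periodic with period $\eta$, and not almost everywhere zero. For $\mu(dz)=e^{dz}m(z)\,dz$ we have $g_r(y)=e^{dy}q_r(y)$ and $\psi(y)=e^{dy}q(y)$, with the $\eta$-periodic functions

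$$q_r(y)=\int\pi_r(v)e^{-dv}m(y-v)\,dv,\qquad q=\sum_{r\ge1}q_r. \tag{6}$$

*Proposition 1.* For all $y$ and all $r\ge1$, both

$$\frac{(r+1)q_{r+1}(y)}{(r-d)\,q_r(y)}\qquad\text{and}\qquad\frac{q_1(y)}{d\,q(y)}$$

lie in $[e^{-\eta},e^{\eta}]$.

Thus a modulation with a short period hardly affects the ratios that govern prediction. It can nevertheless change $\prod_iq_{n_i}(y)$ by an exponentially large factor, because a frequency $r$ locates its jump to relative precision $r^{-1/2}$. This lets us choose the discount and the marginal likelihood separately.

## 3. THE ADAPTIVE PROCESS

### 3.1 Definition and Existence

The measure $\mu$ consists of consecutive *blocks*, grouped into *cycles*. There is one cycle for each $b\in\{3!,4!,5!,\dots\}$. Its blocks are indexed by a level $\ell\in\{1,\dots,b^2\}$ and a label $s\in\{1/b,\dots,(b-1)/b\}$. Number the triples $(b,\ell,s)$ lexicographically by $j=1,2,\dots$, and attach to block $j$ the constants

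$$\varepsilon=2^{-b^5},\quad D=2^{4b^6},\quad B=2^{\ell b^4},\quad \eta=2^{-(2s-s^2)b^4-\ell b},\quad R=2^{b^5+4sb^4}. \tag{7}$$

These are integer powers of 2, and $2^{-2b^4}\le\eta\le2^{-b^3}$. Each block also has an exponent $d\in[1/b,1-1/b]$. We omit the subscript $j$ when the block is clear.

Write $\{x\}$ for the fractional part of $x$. Let $\chi(z)=1$ if $\{z/\varepsilon\}<1/2$ and $\chi(z)=0$ otherwise, and put

$$m(z)=\begin{cases}\chi(z)&\text{if }\{z/\eta\}<1/2,\\ \chi(z)\exp(-\eta^2R)&\text{otherwise.}\end{cases}$$

Then $m$ has period $\eta$ and equals 1 on a quarter of each period.

Fix an integer $z_0$ and $\varepsilon_0\in(0,1)$. On $(-\infty,z_0)$, let $\mu$ be any finite measure, possibly zero, that gives no mass to the intervals $[i-\varepsilon_0,i)$, $i\in\mathbb Z$. Set $z_j=z_{j-1}+D_j$ and

$$\mu(dz)=B_j\,e^{d_j(z-z_j)}m_j(z)\,dz\qquad\text{on }[z_{j-1},z_j). \tag{8}$$

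The mass of a block lies between $B/11$ and $bB$, so $\mu$ is infinite. The integral of $e^{-z}$ over block $j$ is at most $e^{-z_{j-1}}BDe^{-D/b}$. Summing over this block and its successors gives

$$\int_{z_{j-1}}^\infty e^{-z}\mu(dz)\le2e^{-z_{j-1}}\exp(-2^{3b^6}). \tag{9}$$

Hence $\mu$ defines a homogeneous NRMI. When $d_j=s_j$ for every $j$, we call it an *adaptive process*. Its definition involves neither the sample size nor the population.

### 3.2 Some Properties of the Adaptive Process

The following is our main result.

*Proposition 2.* An adaptive process has limiting discount $\sigma$ at $P$, for every $\sigma\in(0,1)$ and every $P\in\mathscr C_\sigma$.

In particular, it estimates the missing mass, and the mass of the values seen any fixed number of times, with vanishing relative error.

An informal account may help in reading the proof. The posterior of $y$ in effect chooses a block. Choosing a later block costs, in log-likelihood, the mass of the blocks passed over. The modulation of period $\eta$ costs an amount of order $\eta^2R\,N(R/n)$, or roughly $K_n\eta^2R^{1-\sigma}$, since a fixed fraction of the frequencies above $R$ fall where $m$ is small. By (7),

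$$\log_2(\eta^2R^{1-\sigma})=(1-\sigma)b^5+2b^4[(s-\sigma)^2-\sigma^2]-2\ell b. \tag{10}$$

The middle term favors labels near $\sigma$. The last term moves the posterior to a higher level before the current block runs out of jumps. Finally, the holes of $\chi$ impose a cost proportional to $n$, which eventually forces the posterior to leave each cycle.

This behavior is not explained by prior mass on power laws. From (7) and (8), $\nu((x,\infty))=o(\log(1/x))$ as $x\to0$, so the prior gives probability zero to $\bigcup_\sigma\mathscr C_\sigma$.

The freedom on $(-\infty,z_0)$ allows one to retain the small-sample behavior of any given NRMI.

*Proposition 3.* Let $\tilde P$ be a homogeneous NRMI, for instance an N–IG process with diffuse parameter, and let $\zeta>0$. There are an adaptive process $\tilde P'$ with the same $P_0$ and a coupling such that $\mathrm E\sup_A|\tilde P(A)-\tilde P'(A)|<\zeta$.

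The laws of samples of size $n$ from the two priors then differ by at most $n\zeta$ in total variation.

## 4. THE ATTAINABLE DISCOUNTS

The label of a block decides when it is selected, and its exponent decides what it predicts. Separating the two gives a complete description of the ways in which the limiting discount can depend on $\sigma$.

*Proposition 4.* For $\varphi:(0,1)\to(0,1)$, the following are equivalent:

(a) Some homogeneous NRMI has limiting discount $\varphi(\sigma)$ at $P$, for every $\sigma\in(0,1)$ and every $P\in\mathscr C^0_\sigma$.

(b) The function $\varphi$ is a pointwise limit of continuous functions.

The proof shows that (b) is necessary for $\varphi(\sigma)$ to admit any strongly consistent estimator. In this sense, the restriction to a single NRMI costs nothing.

## 5. CONCLUDING REMARKS

The fixed discount of the N–IG process comes from its particular Lévy measure. Independence of the increments does not force it. Any theorem asserting that an NRMI cannot adapt over the classes $\mathscr C_\sigma$ must therefore assume some regularity of the Lévy measure.

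Our construction is an existence result. The constants in (7) are far too large for applications, and we obtain neither a polynomial rate nor uniformity over populations. Condition (4) ensures that the values $\log p_i$ cannot all avoid the places where $m$ is small. We do not know whether Proposition 2 has a counterpart under regular variation alone.

## APPENDIX: PROOFS

### A.1 Proof of Proposition 1

Put $a=r-d$. Let $X=e^V$, where $V$ has density proportional to $\exp(av-e^v)m(y-v)$. Then $\mathrm EX=(r+1)q_{r+1}(y)/q_r(y)$. Translating $v$ by $\pm\eta$ gives

$$\mathrm E\exp[\pm a\eta-(e^{\pm\eta}-1)X]=1.$$

By Jensen's inequality, $a\eta/(e^\eta-1)\le\mathrm EX\le a\eta/(1-e^{-\eta})$, which proves the first claim.

By (2), the function $u\mapsto u^dq(\log u)$ is concave, with derivative $u^{d-1}q_1(\log u)$. It is multiplied by $e^{\pm d\eta}$ when $u$ is multiplied by $e^{\pm\eta}$. Comparing the derivative with the two chords gives

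$$\frac{e^{d\eta}-1}{e^\eta-1}\le\frac{q_1}{q}\le\frac{1-e^{-d\eta}}{1-e^{-\eta}},$$

and the second claim follows.

### A.2 Proof of Proposition 2

Until the last paragraph, the exponents $d_j\in[1/b,1-1/b]$ are arbitrary. For each block, define $q_r$ and $q$ by (6). Integration over $0\le v\le1$ gives $q_r\ge e^{-e-1}/(4\,r!)$ and $q\ge1/20$. Also, $q\le1/d+1/(1-d)\le2b$.

With $\Lambda(h)=e^h-1-h$, Stirling's bounds give

$$\frac{e^{-r\Lambda(h)}}{e\sqrt r}\le\pi_r(\log r+h)\le e^{-r\Lambda(h)}. \tag{A.1}$$

The function $\Lambda$ is convex, and $h^2/3\le\Lambda(h)\le h^2$ for $|h|\le1$.

We compare the blocks of a cycle through $q_r^\circ(y)=\int\pi_r(v)\chi(y-v)\,dv$, which is common to all of them.

*Lemma A.1.* For every block, every $y$, and every $r\ge1$,

$$q_r^\circ\ge\frac{\varepsilon e^{-r\varepsilon^2}}{6\sqrt r},\qquad q_r\ge\frac{\eta e^{-r\eta^2}}{30r^2},\qquad \frac{\eta e^{-\eta^2\min(r,R)}}{30r^2}\le\frac{q_r}{q_r^\circ}\le32b. \tag{A.2}$$

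If, moreover,

$$r\ge R\quad\text{and}\quad\{(y-\log r)/\eta\}\in[5/8,7/8], \tag{A.3}$$

then $q_r/q_r^\circ\le C(b+\sqrt r/\varepsilon)\exp(-\eta^2R/200)$, with an absolute constant $C$.

*Proof.* The first two bounds follow from (A.1) by integrating over $0\le h\le\varepsilon$ and $0\le h\le\eta$, respectively.

For the upper bound, replace $m$ by $\chi$. The range $v\ge0$ contributes at most $q_r^\circ$, and the range $v<0$ at most $b/r!$. It remains to note that $q_r^\circ\ge e^{-e}/(2\,r!)$.

Since $q_r^\circ\le1$, the lower bound on the ratio is clear for $r\le R$. For $v\ge\log r$ we have $\pi_r(v+1)\le\pi_r(v)/2$, and $\chi$ has period 1. So at least half of $q_r^\circ$ comes from $v\le\log r+1$. This gives $q_r\ge e^{-\eta^2R}q_r^\circ/(2er)$, which covers $r>R$.

Under (A.3), we have $m(y-v)=e^{-\eta^2R}\chi(y-v)$ for $|v-\log r|<\eta/8$. This range contributes at most $32be^{-\eta^2R}q_r^\circ$. By (A.1), the rest contributes at most

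$$e^{-(r-2)\eta^2/192}\int e^{-2\Lambda(h)+|h|}\,dh\le Ce^{-r\eta^2/192}.$$

Divide by the first bound in (A.2) and use $\eta^2/192-\varepsilon^2\ge\eta^2/200$. ∎

Now fix $P\in\mathscr C_\sigma$ and put $\gamma=2/(1+\sigma)$, so that $1<\gamma<2$ and $\gamma\sigma<1$. Let $b_n$ be the first cycle with $\log_2n\le\gamma b^6$. Call this cycle and the next one, and their blocks, *active*. Let $\varepsilon_n$ and $\varepsilon_-$ be the values of $\varepsilon$ in cycle $b_n$ and in the preceding cycle. Put $W=(\log n)^2$.

The ratio of consecutive values of $b$ tends to infinity and is $b^{o(1)}$. Hence active blocks satisfy $n\le2^{2b^6}$ and $\log n=b^{6+o(1)}$. We use the following consequences without further comment:

- The quantities $b$, $R$, $1/\eta$, $1/\varepsilon$, and $1/\varepsilon_-$ are $n^{o(1)}$.
- The quantities $B$, $D$, and $\mu((-\infty,z_j))$ are $e^{o(W)}$.
- The quantity $2^{b^3}$ exceeds every power of $\log n$.
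- For each fixed $C$, $\varepsilon_n=o(\varepsilon_-^C)$.

A *configuration* $\mathbf r=(r_1,\dots,r_k)$ is any of $\mathbf n,\mathbf n^0,\dots,\mathbf n^{K}$, where $K=K_n$. Thus $k\in\{K,K+1\}$. By (5), $k=n^{\sigma+o(1)}$, and every configuration eventually has an entry equal to 1.

All statements below hold almost surely for large $n$, uniformly over configurations, active blocks, and the indicated $y$. The positive constants $c$ and $C$ depend only on $P$.

*Lemma A.2.* For every $y\in\mathbb R$:

(a) $\sum_i\min(r_i,R)\le CR\,N(R/n)$.

(b) At least $cN(R/n)$ entries satisfy (A.3).

(c) Some entry $r\ge n\varepsilon_-^C$ satisfies $y-\log r\in\mathbb Z+[-3\varepsilon_-/8,-\varepsilon_-/8]$.

*Proof.* The number of observations from atoms with $p_i<R/n$ is binomial. By Karamata's theorem, its mean is equivalent to $\sigma(1-\sigma)^{-1}R\,N(R/n)=n^{\sigma+o(1)}$. Chernoff's bound and the Borel–Cantelli lemma show that it is eventually at most twice its mean, for all of the $n^{o(1)}$ active values of $R$. The other atoms contribute at most $R\,N(R/n)$, and extending the sample adds at most 1. This proves (a).

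Let $\theta=(\sigma-\beta)/2$. The logarithmic derivative of $x^{-\sigma}L(1/x)$ with respect to $\log x$ tends to $-\sigma$. So (4) gives, for small $x$,

$$\#\{i:x\le p_i<xe^h\}\ge chN(x)\qquad\text{whenever }x^\theta\le h\le1. \tag{A.4}$$

At most $n$ atoms have $np_i\ge(\log n)^4$. By Chernoff's bound and Borel–Cantelli again, the entry of every such atom equals

$$np_i\exp[O((np_i)^{-1/3})]. \tag{A.5}$$

Consider the points $t\in[\log(2R),\log(2R)+1]$ with $\{(y-t)/\eta\}\in[11/16,13/16]$. They contain at least $1/(2\eta)$ disjoint intervals of length $\eta/8$. By (A.4), each interval contains at least $c\eta N(R/n)$ of the values $\log(np_i)$. Since $R^{-1/3}=o(\eta)$, (A.5) proves (b).

For (c), put $x_0=\varepsilon_-^{2/\theta}$. The interval $[\log(nx_0),\log(nx_0)+2]$ contains a subinterval of length $\varepsilon_-/8$ on which $y-t\in\mathbb Z+[-5\varepsilon_-/16,-3\varepsilon_-/16]$. By (A.4), this subinterval contains some $\log(np_i)$. Apply (A.5), noting that $nx_0=n^{1-o(1)}$. ∎

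For an active block $j$, define

$$J_j=[z_{j-1}+W,\,z_j+W),\qquad M_j=\mu((-\infty,z_{j-1})),\qquad A(y)=Be^{d(y-z_j)},\qquad\bar\psi=Aq.$$

Let $\psi_j$ be the contribution of block $j$ to $\psi$. If the density (8) were extended to the whole line, then the functions (2) would be $Aq_r$ and $\bar\psi$. In particular, $\bar\psi$ is continuous and increasing, and $\psi_j\le\bar\psi$.

*Lemma A.3.* For $y\in J_j$ and $r\le n+1$,

$$g_r\le(1+n^{-2})Aq_r,\qquad\psi=M_j+\psi_j+o(1). \tag{A.6}$$

If also $y\le z_j-b^4/2$, then

$$g_r\ge(1-o(1))Aq_r,\qquad\psi_j\ge(1-o(1))\bar\psi-o(1). \tag{A.7}$$

*Proof.* By (A.2), $q_r\ge e^{-n}$. Hence $Aq_r\ge e^{y-z_j-W-n}\ge e^{-D-n}$.

Because $\pi_r(v)\le2^r\exp(-e^v/2)$, the range $z<z_{j-1}$ contributes at most $M_j2^{n+1}\exp(-e^W/2)$ to $g_r$. It contributes $M_j+o(1)$ to $\psi$. By (9), the range $z\ge z_j$ contributes at most $2e^{y-z_j}\exp(-n^{3/2})$ to each of $g_r$ and $\psi$. Both contributions to $g_r$ are $o(n^{-2}Aq_r)$, which proves (A.6).

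For (A.7), we bound the parts of the extended density that lie outside the block. The part on $z<z_{j-1}$ has mass at most $bBe^{-D/b}=o(1)$. It therefore adds $o(1)$ to $\bar\psi$ and, as above, $o(Aq_r)$ to $Aq_r$. The part on $z\ge z_j$ has $v\le-b^4/2$. For every $r\ge1$, it adds at most $be^{-b^3/2}/r!=o(q_r)$ to $q_r$. Summing over $r$ gives the bound for $\psi_j$. ∎

Write $Z(\mathbf r;E)$ for the integral defining $Z(\mathbf r)$, restricted to $E$. Put $\Phi_j=\prod_iq_{r_i}$ and $\Phi^\circ=\prod_iq^\circ_{r_i}$, and let $\langle\cdot\rangle$ denote the mean over a period. Fix $\delta>0$.

*Step 1: One block.* On $J_j$ we have $A\le e^{2W}$, and the length $D$ of $J_j$ is a multiple of $\eta$. So (A.6) gives, for every active block,

$$Z(\mathbf r;J_j)\le e^{-M_j}\langle\Phi_j\rangle e^{O(KW)}. \tag{A.8}$$

Call an active block *large* if $B\ge K2^{b^4}$, and let

$$G_j=\{y\in J_j:|\log(\bar\psi(y)/K)|\le\delta\}.$$

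We claim that large blocks satisfy

$$Z(\mathbf r;J_j)\ge e^{-M_j}\langle\Phi_j\rangle e^{-O(KW)},\qquad Z(\mathbf r;J_j\setminus G_j)=o(Z(\mathbf r;J_j)). \tag{A.9}$$

Put $H=K2^{b^3}$. At the left end of $J_j$ we have $\bar\psi=o(1)$. If $\bar\psi(y)\le H$, then $e^{d(y-z_j)}\le20\cdot2^{b^3-b^4}$, and so $y\le z_j-b^4/2$. Thus $\bar\psi$ reaches $H$ inside $J_j$, and (A.7) applies up to that point. In particular, it applies on $G_j$.

On this range, set $x=\bar\psi(y)/K$ and $\Psi=\Phi_j/q^k$. The integrand equals

$$e^{-M_j}K^k\,\Psi(y)\exp\bigl[-K(x-\log x)+o(K)(1+x+|\log x|)\bigr].$$

The function $\Psi$ has period $\eta$, and a shift of $y$ by $\eta$ multiplies $x$ by $e^{d\eta}$. The period starting at $x=1$ therefore contributes

$$e^{-M_j}K^k\eta\langle\Psi\rangle e^{-K+o(K)}.$$

Since $q\le2b$, this proves the first part of (A.9).

For $|\log x|>\delta$, the exponent is at most $-K-c_\delta K(1+|\log x|)$, with $c_\delta>0$. There are $O(b/\eta)=e^{o(K)}$ periods per unit of $\log x$, so their total is negligible. Where $\bar\psi>H$, monotonicity and (A.7) give $\psi_j\ge H/2$. That range contributes at most $e^{-M_j}\langle\Phi_j\rangle e^{-H/2+O(KW)}$, which is negligible because $KW=o(H)$. This proves (A.9).

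*Step 2: One active cycle.* Put $\Pi_j=\eta^2R\,N(R/n)$. Lemmas A.1 and A.2 give, for every $y$,

$$-C\Pi_j-O(KW)\le\log\frac{\Phi_j(y)}{\Phi^\circ(y)}\le-c\Pi_j+O(KW). \tag{A.10}$$

The same bounds then hold for $\log(\langle\Phi_j\rangle/\langle\Phi^\circ\rangle)$.

Potter's bounds for the regularly varying function $N$ (Bingham, Goldie, and Teugels 1987, thm. 1.5.6), together with (5) and (10), yield

$$\Pi_j\ge K2^{(1-\sigma)b^5/2}. \tag{A.11}$$

Two blocks of the same cycle have $|\log_2(R/R')|\le4b^4$, so the same bounds give

$$\log_2(\Pi_j/\Pi_{j'})=2b^4[(s-\sigma)^2-(s'-\sigma)^2]+o(b^4). \tag{A.12}$$

Each active cycle has large blocks, because $\log_2K\le(\gamma\sigma+o(1))b^6$ and $\gamma\sigma<1$. Let $\ell_*$ be the first large level, and let $j_*$ minimize $\Pi_j$ on that level. The blocks of the cycle that precede $j_*$ have total mass at most $b^4K2^{2b^4}$. By (A.11), this mass and $KW$ are both $o(\Pi_{j_*})$. Hence (A.8)–(A.10) give, for every block $j$ of the cycle,

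$$Z(\mathbf r;J_j)\le Z(\mathbf r;J_{j_*})\exp(C\Pi_{j_*}-c\Pi_j). \tag{A.13}$$

Call an active block *good* if it is large and $|s-\sigma|\le\delta$. If $\ell<\ell_*$, then $\Pi_j\ge4^b\Pi_{j_*}$ by (7). If $|s-\sigma|>\delta$, then $\Pi_j\ge2^{\delta^2b^4}\Pi_{j_*}$; to see this, apply (A.12) with $j'$ the block of level $\ell_*$ whose label is nearest to $\sigma$. A cycle has fewer than $b^3$ blocks. By (A.11) and (A.13), those that are not good contribute $o(Z(\mathbf r))$ in total.

*Step 3: The inactive cycles.* Take $j_*$ in cycle $b_n$. By the definition of $b_n$, the mass preceding this cycle is at most $n^{1/\gamma+o(1)}$. Also, $\Pi_{j_*}$ and $KW$ are $n^{\sigma+o(1)}$. All of these are $o(n\varepsilon_n^2)$. By (A.2), $\log\Phi^\circ\ge-(n+1)\varepsilon_n^2-O(KW)$. So (A.9) and (A.10) give

$$Z(\mathbf r)\ge\exp(-3n\varepsilon_n^2). \tag{A.14}$$

Let $z_-$ be the left end of the first active block, and suppose that $y<z_-+W$. The restriction of $\mu$ to $(-\infty,z_-)$ has mass at most $n$ and vanishes on $[i-\varepsilon_-/2,i)$ for every integer $i$. For the entry $r$ of Lemma A.2(c), (A.1) and (9) therefore give

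$$g_r(y)\le n\exp(-r\varepsilon_-^2/192)+2\exp(W-n^{3/2})\le\exp(-n\varepsilon_-^C).$$

Another entry equals 1, and its factor is $\psi'$. Every remaining factor is at most $\psi$. This half-line thus contributes at most

$$\exp(-n\varepsilon_-^C)\int e^{-\psi}\psi^{k-2}\psi'\,dy\le\Gamma(k-1)\exp(-n\varepsilon_-^C),$$

which is negligible by (A.14).

To the right of the last active interval $J_j$, we have $\psi\ge2^{b^6}/12\ge n^3$, where $b$ is the cycle following $b_n$. The contribution of this half-line is at most

$$\int_{n^3}^\infty e^{-t}t^{k-1}\,dt\le2^k\Gamma(k)e^{-n^3/2},$$

which is also negligible.

*Step 4: The weights.* Let $G$ be the union of the sets $G_j$ over good blocks. It is the same for all configurations, and Steps 1–3 show that $Z(\mathbf r)=(1+o(1))Z(\mathbf r;G)$.

On a good $G_j$, Lemma A.3 and Proposition 1 give, uniformly in $r\le n$,

$$g_1=(1+o(1))\,d_j\bar\psi,\qquad\frac{(r+1)g_{r+1}}{g_r}=(1+o(1))(r-d_j).$$

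Let $\bar d_n$ be the average of $d_j$ over good blocks, with weights proportional to $Z(\mathbf n;G_j)$. From (3),

$$\left|\log\frac{nw_0}{\bar d_nK}\right|\le\delta+o(1),\qquad\max_i\left|\frac{nw_i}{n_i-\bar d_n}-1\right|\to0. \tag{A.15}$$

For an adaptive process, $d_j=s_j$, so $|\bar d_n-\sigma|\le\delta$. Letting $\delta\downarrow0$ along a sequence completes the proof.

### A.3 Proof of Proposition 3

Write $\tilde P=\xi/\xi(\mathbb X)$. Let $\xi_0$ retain those jumps $e^{-z}$ of $\xi$ with $z<z_0$ and $z\notin\bigcup_i[i-\varepsilon_0,i)$. Its jump intensity is finite. Let $\xi_1$ be an independent completely random measure with base measure $P_0$, built from the blocks (8) with $d_j=s_j$. Normalizing $\xi_0+\xi_1$ gives an adaptive process $\tilde P'$, and

$$\sup_A|\tilde P(A)-\tilde P'(A)|\le\frac{2[(\xi-\xi_0)(\mathbb X)+\xi_1(\mathbb X)]}{\xi(\mathbb X)}.$$

Let $z_0\to\infty$ and $\varepsilon_0\downarrow0$. Every jump is eventually retained, so $(\xi-\xi_0)(\mathbb X)\to0$ almost surely. By (9), $\mathrm E\,\xi_1(\mathbb X)\le e^{-z_0}$. The left side is bounded by 1 and tends to zero in probability, so its mean tends to zero.

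### A.4 Proof of Proposition 4

Suppose that (a) holds. Let $T_n$ be $1-nw_i$, truncated to $[0,1]$, where $i$ is any index with $n_i=1$. Set $T_n=0$ if there is no such index. Under the Zipf law of index $\sigma$, $T_n\to\varphi(\sigma)$ almost surely, so $\mathrm E_\sigma T_n\to\varphi(\sigma)$. The Zipf law is continuous in $\sigma$ in total variation. Hence each $\mathrm E_\sigma T_n$ is continuous in $\sigma$, and (b) follows.

Suppose that (b) holds. Approximate the continuous functions in (b) by Lipschitz functions, uniformly on compact intervals increasing to $(0,1)$. Repeat each as often as necessary, and truncate. This produces functions $\varphi_b$ with values in $[1/b,1-1/b]$ and Lipschitz constants at most $b^{1/4}$, such that $\varphi_b\to\varphi$ pointwise. Use (8) with $d=\varphi_b(s)$.

For $P\in\mathscr C_\sigma^0$, we have $N(R/n)/N(R'/n)\sim(R/R')^{-\sigma}$. Since $\ell b\le b^3$, the error in (A.12) improves to $O(b^3)$. Step 2 therefore remains valid when good blocks are required to satisfy $|s-\sigma|\le b^{-1/3}$, and the other steps are unchanged. For these blocks,

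$$|d-\varphi(\sigma)|\le b^{-1/12}+|\varphi_b(\sigma)-\varphi(\sigma)|\to0.$$

Thus $\bar d_n\to\varphi(\sigma)$, and (a) follows from (A.15) on letting $\delta\downarrow0$.

## REFERENCES

Arbel, J., Favaro, S., Nipoti, B., and Teh, Y. W. (2017), "Bayesian Nonparametric Inference for Discovery Probabilities: Credible Intervals and Large Sample Asymptotics," *Statistica Sinica*, 27, 839–858.

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987), *Regular Variation*, Cambridge, U.K.: Cambridge University Press.

Favaro, S., Nipoti, B., and Teh, Y. W. (2016), "Rediscovery of Good–Turing Estimators via Bayesian Nonparametrics," *Biometrics*, 72, 136–145.

Ferguson, T. S. (1973), "A Bayesian Analysis of Some Nonparametric Problems," *The Annals of Statistics*, 1, 209–230.

Franssen, S. E. M. P., and van der Vaart, A. W. (2022), "Empirical and Full Bayes Estimation of the Type of a Pitman–Yor Process," arXiv:2208.14255.

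Gnedin, A., Hansen, B., and Pitman, J. (2007), "Notes on the Occupancy Problem With Infinitely Many Boxes: General Asymptotics and Power Laws," *Probability Surveys*, 4, 146–171.

James, L. F., Lijoi, A., and Prünster, I. (2009), "Posterior Analysis for Normalized Random Measures With Independent Increments," *Scandinavian Journal of Statistics*, 36, 76–97.

Karlin, S. (1967), "Central Limit Theorems for Certain Infinite Urn Schemes," *Journal of Mathematics and Mechanics*, 17, 373–401.

Kingman, J. F. C. (1975), "Random Discrete Distributions," *Journal of the Royal Statistical Society*, Ser. B, 37, 1–22.

Lijoi, A., Mena, R. H., and Prünster, I. (2005), "Hierarchical Mixture Modeling With Normalized Inverse-Gaussian Priors," *Journal of the American Statistical Association*, 100, 1278–1291.

——— (2007), "Controlling the Reinforcement in Bayesian Non-Parametric Mixture Models," *Journal of the Royal Statistical Society*, Ser. B, 69, 715–740.

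Ohannessian, M. I., and Dahleh, M. A. (2012), "Rare Probability Estimation Under Regularly Varying Heavy Tails," in *Proceedings of the 25th Annual Conference on Learning Theory*, pp. 21.1–21.24.

Pitman, J. (2003), "Poisson–Kingman Partitions," in *Science and Statistics: A Festschrift for Terry Speed*, ed. D. R. Goldstein, Institute of Mathematical Statistics.

Regazzini, E., Lijoi, A., and Prünster, I. (2003), "Distributional Results for Means of Normalized Random Measures With Independent Increments," *The Annals of Statistics*, 31, 560–585.

Sato, K. (1999), *Lévy Processes and Infinitely Divisible Distributions*, Cambridge, U.K.: Cambridge University Press.

Zhang, J., and Hu, Y. (2022), "Large Sample Asymptotic Analysis for Normalized Random Measures With Independent Increments," arXiv:2207.03032.
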